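# Minimax Regret from Partially Observed Data in Repeated Auctions with Strongly Convex Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bidder who takes part in $T$ rounds of a marginal-price auction for one divisible good. All bids are strongly convex, and prices and quantities are bounded. The bidder chooses from a menu of $K$ bid functions and observes the price and its own allocation. Karaca, Sessa, Leidi and Kamgarpour used the information carried by rejected bids to improve on bandit algorithms, and left open the use of accepted bids. We determine how far this improvement can go. For the worst menu and oblivious opponents, the optimal regret is, up to universal constants,
$$\min\big\{T,\ \sqrt{KT},\ T^{2/3}\log^{1/3}(e+K^3/T)\big\}.$$
Hence the bandit rate cannot be beaten when $K\le T^{1/3}$, while on larger menus the dependence on $K$ becomes logarithmic. The lower bound uses quadratic bids of small curvature and i.i.d. opponents. The upper bound holds for every menu and needs no revelation probabilities. Finally, with two goods and bids of small curvature, we show that the bandit rate $\min\{T,\sqrt{KT}\}$ is unavoidable for every $K\ge3$.

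## 1. Introduction

A producer in an electricity market submits a bid curve, receives an allocation and a price, and returns the next day. Its performance is commonly measured by its regret against the best fixed bid in hindsight. With $K$ candidate bids and $T$ rounds, the optimal regret is of order $\sqrt{T\log K}$ if all utilities are observed. It is of order $\sqrt{KT}$ if only the realized utility is observed (Auer et al., 2002; Audibert and Bubeck, 2009).

Karaca et al. (2020) pointed out that auctions fall between these two cases, because a rejected bid identifies other bids that would have been rejected. Their extended Exp3 algorithm has the regret bound $\sqrt{2(K/\alpha_{\rm avg})T\log K}$, where $\alpha_{\rm avg}\ge1$ measures this extra information. A bidder who is always dispatched has $\alpha_{\rm avg}=1$ and gains nothing. The authors noted that an accepted bid says something about other bids but does not reveal their utilities, and they left its use to future work. We ask how much any algorithm can extract from the price and the allocation in their single-good market.

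We obtain three results. First, we prove a lower bound of order
$$\rho(K,T):=\min\Big\{T,\ \sqrt{KT},\ T^{2/3}\log^{1/3}\big(e+K^3/T\big)\Big\}$$
for all $K\ge2$ and $T\ge1$, on a menu of nearly linear quadratic bids. For $3\le K\le T^{1/3}$, the bound also holds with all curvatures between fixed constants. Second, we attain $O(\rho(K,T))$ against oblivious opponents on every menu of strongly convex bids, whatever their curvatures and however their curves cross. For $K=4T+1$ this is $O(T^{2/3}\log^{1/3}T)$, whereas extended Exp3 can suffer linear regret. Third, we give a two-good market, again with nearly linear bids, in which no algorithm improves on the bandit rate.

We now compare with earlier work. The exponent $2/3$, and instances that hide one slightly better price, go back to Kleinberg and Leighton (2003). For uniform-price auctions of $U$ indivisible units, Potfer et al. (2024) improved on Brânzei et al. (2023), proving an upper bound $\tilde O(U^{4/3}T^{2/3})$ and a lower bound $\Omega(T^{2/3})$. Potfer et al. (2026) applied this approach to reserve markets. These algorithms play on a price grid and their bounds grow with the number of units, so they do not cover a prescribed menu of curves for a divisible good. Abate et al. (2024) do study such menus, but assume that the whole aggregate supply curve is published.

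Two works on ordered feedback are closest to ours. Okoroafor et al. (2023) showed that estimating a distribution function on $n$ points from threshold queries takes $\Theta(\varepsilon^{-3}\log n)$ samples. Our lower bound is a regret counterpart of theirs, and our estimator borrows their idea of working with the quantiles of the current weights. Zuo (2026) studied $K$ ordered experts whose loss has two separately observed monotone parts. For one observation per round, that paper gives the lower bound $\Omega(\min\{\sqrt{KT},T^{2/3}\})$. Our arguments strengthen it to the exact order $\rho(K,T)$ (Remark 1). Other borrowed tools are credited where they are used.

Section 2 sets up the model. Section 3 presents the lower bound, the matching algorithm and the two-good example, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Repeated Marginal-Price Auction

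We use the market of Karaca et al. (2020, Section 3.2). A *bid* is a continuous, increasing, strongly convex function $b$ on an interval $[0,\overline X]$, with $b(0)=0$. Given one bid $b_\ell$ from each participant and a demand $Q>0$, the auctioneer solves
$$\min_x\ \sum_\ell b_\ell(x_\ell)\quad\text{s.t.}\quad\sum_\ell x_\ell\ge Q. \tag{1}$$
The *price* $\lambda$ is the Lagrange multiplier of the constraint. If there are several, the smallest is used. Participant $\ell$ is paid $\lambda x_\ell$.

We follow one participant, the *learner*. It has a fixed *menu* of $K\ge2$ bids, one of which is its true cost $c$. We normalize so that $c$ is defined on $[0,1]$ and is $1$-Lipschitz, and all bids in the menu have domains inside $[0,1]$. The opponents' bids are arbitrary, provided that for every bid in the menu problem (1) is feasible and has a price of at most $1$.

The *supply function* of a bid $b$ is $S(\lambda)=\arg\max_x\{\lambda x-b(x)\}$. It is continuous and nondecreasing, and $S(0)=0$. Let $S_k$ be the supply function of action $k$. Let the *residual demand* $D(\lambda)$ be $Q$ minus the opponents' total supply, so that $D$ is continuous and nonincreasing. By the optimality conditions of (1), action $k$ yields the price and allocation
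$$\lambda_k=\min\{\lambda\ge0: S_k(\lambda)\ge D(\lambda)\},\qquad x_k=S_k(\lambda_k)=D(\lambda_k). \tag{2}$$
Its utility is $u[k]=\lambda_kx_k-c(x_k)\in[-1,1]$.

### 2.2 Minimax Regret

In round $t$, the learner draws an action $k(t)$ from a distribution $\mathbf w_t$. It then observes the resulting price and its own allocation, whether or not its bid is accepted. The opponents are *oblivious* if their bids are fixed in advance, possibly at random. They are *adaptive* if their bids may depend on earlier rounds.

**Definition 1 (Minimax regret).** The regret is
$$R(T)=\max_k\sum_{t=1}^Tu_t[k]-\sum_{t=1}^Tu_t[k(t)].$$
The minimax regret is $R^*(K,T)=\sup\inf\sup\mathbb E[R(T)]$. The outer supremum is over demands and menus of size $K$, the infimum is over algorithms, and the inner supremum is over oblivious opponents.

All logarithms are natural.

## 3. Limits of Learning from Accepted Bids

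### 3.1 Lower Bound

Consider the following market. Let $N=K-1$, $Q=7/8$ and $0<a\le1/(16K)$. The menu consists of the true cost $c(x)=x^2/2$ and the $N$ *flat bids*
$$b^j(x)=\tfrac a2x^2+\big(\tfrac12+(2j-1)a\big)x,\qquad x\in[0,1],\quad j=1,\dots,N.$$
There are two opponents:

- A *rival* of capacity $1/8$ bids $\frac a2x^2+(\frac12+2\tau a)x$, where $\tau\in\{0,\dots,N\}$.
- A *base plant* of capacity $5/8$ bids either $\frac a2x^2$ (a *cheap* round) or $\frac a2x^2+\frac78x$ (an *expensive* round).

The marginal prices of flat bid $j$ lie below those of the rival if $j\le\tau$, and above them if $j>\tau$. All of these prices lie in $[1/2,5/8]$. Dispatching in order of marginal price gives the learner the following allocations.

| Round | Flat bid $j\le\tau$ | Flat bid $j>\tau$ | True cost |
|---|---|---|---|
| cheap | $1/4$ | $1/8$ | $1/4$ |
| expensive | $7/8$ | $3/4$ | $3/4$ |

The allocation is always interior. The price therefore equals the learner's own marginal bid and carries no further information. A flat bid with allocation $x$ earns $x(1-x)/2$ plus an error in $[0,2Ka]$. The main term is $12/128$ for $x\in\{1/4,3/4\}$ and $7/128$ for $x\in\{1/8,7/8\}$. The true cost earns $4/128$ in cheap rounds and $36/128$ in expensive rounds, and its outcome does not depend on $\tau$.

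Undercutting the rival thus helps in cheap rounds and hurts in expensive rounds. We split the flat bids into $m$ blocks of size $n$, and hide one atom of the law of $\tau$, of mass of order $\varepsilon$, in each block. The two effects cancel for every bid except one, which sits at the atom of one block. To test a block, the learner must first locate its atom. This is a noisy binary search (Karp and Kleinberg, 2007), and it costs about $\varepsilon^{-2}\log n$ rounds per block. Blocks with a logarithmic testing cost also appear in lower bounds for feedback graphs (Chen et al., 2024).

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. For all $K\ge2$ and $T\ge1$ there is an $a>0$ such that, in the market above, every algorithm has*
$$\mathbb E[R(T)]\ge c_0\,\rho(K,T)$$
*against some i.i.d. sequence of pairs of opposing bids.*

The proof is in Appendix A. The curvature $a$ is small there. The next result, proved in Appendix C, shows that the first regime of the bound does not depend on this. It uses the type of menu in the first case study of Karaca et al. (2020), namely the true cost with a perturbed linear term.

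**Proposition 1.** *Let $3\le K\le T^{1/3}$. There is a menu of $K$ bids of the form $x^2/2+dx$, with true cost $x^2/2$, on which every algorithm has $\mathbb E[R(T)]=\Omega(\sqrt{KT})$ against some single i.i.d. opponent. The opponent's bids are $\frac14$-strongly convex and have $3$-Lipschitz derivatives.*

No bid of the learner is ever rejected in either market, so $\alpha_{\rm avg}=1$. For $K\le T^{1/3}$, the guarantee of Karaca et al. (2020) in these markets is therefore within a factor $O(\sqrt{\log K})$ of what any use of accepted bids can achieve.

### 3.2 A Matching Algorithm

A general menu has no natural order, because its supply curves may cross. It is, however, ordered at each fixed price and at each fixed quantity. We decompose the utility along these orders.

Let $\Omega=\{\mathrm{price},\mathrm{quantity}\}\times(0,1]$, with the uniform probability measure $\nu$. Let $M_k(s)=\min\{\lambda\ge0:S_k(\lambda)\ge s\}$, where $\min\emptyset=\infty$. For each $\omega\in\Omega$, we assign a score, a weight and a bit to action $k$.

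| $\omega$ | Score $\sigma_k(\omega)$ | Weight $g_k(\omega)$ | Bit $y_k(\omega)$ |
|---|---|---|---|
| $(\mathrm{price},s)$ | $S_k(s)$ | $S_k(s)$ | $\mathbf 1\{\lambda_k>s\}$ |
| $(\mathrm{quantity},s)$ | $M_k(s)$ | $\min\{M_k(s),1\}-c'(s)$ | $\mathbf 1\{x_k\ge s\}$ |

Here $c'$ is the left derivative. The scores and weights depend only on the menu, and $|g_k|\le1$. Playing action $k$ reveals all of its bits.

**Fact 1.** *In every round, $u[k]=2\int g_ky_k\,d\nu$. Moreover, $\sigma_i(\omega)\le\sigma_k(\omega)$ implies $y_i(\omega)\ge y_k(\omega)$.*

**Proof.** The graph of $S_k$ splits the rectangle $[0,\lambda_k]\times[0,x_k]$ into two parts, which gives Young's identity
$$\lambda_kx_k=\int_0^{\lambda_k}S_k(s)\,ds+\int_0^{x_k}M_k(s)\,ds.$$
For $s\le x_k$ we have $M_k(s)\le\lambda_k\le1$. Subtracting $c(x_k)=\int_0^{x_k}c'(s)\,ds$ proves the formula.

By (2), $\lambda_k>s$ holds exactly when $S_k(s)<D(s)$. This proves monotonicity of the price bits. For the quantity bits, set $D(\infty)=-\infty$. If $x_k\ge s$, then $M_k(s)\le\lambda_k$, so $D(M_k(s))\ge x_k\ge s$. If $x_k<s$, then $M_k(s)>\lambda_k$, so $D(M_k(s))\le x_k<s$. Hence $y_k=\mathbf 1\{D(M_k(s))\ge s\}$, which is nonincreasing in the score. ∎

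Define $f_k(\omega,y)=(1-g_k(\omega)y)/2\in[0,1]$ and the loss
$$\mathbf l[k]=\int f_k(\omega,y_k(\omega))\,d\nu=\tfrac12-\tfrac14u[k].$$
The regret in utilities is four times the regret in losses.

We estimate the loss of each action from the bits of its neighbors in the order of scores. We use only the neighbors on the side where the substitution is optimistic. Fix $\gamma\ge0$, and let $\mathbf w$ have full support.

> **Algorithm 1** (loss estimate after playing $i\sim\mathbf w$)
>
> 1. Draw $\omega\sim\nu$ independently. Sort the actions by increasing $\sigma_k(\omega)$, breaking ties by index.
> 2. In this order, tile $[0,1)$ with intervals $I_k=[\alpha_k,\beta_k)$ of lengths $\mathbf w[k]$.
> 3. Set $W_k=[\alpha_k-\gamma,\beta_k)$ if $g_k(\omega)\ge0$, and $W_k=[\alpha_k,\beta_k+\gamma)$ otherwise.
> 4. For every $k$, return
> $$\tilde{\mathbf l}[k]=\frac{|I_i\cap W_k|}{\mathbf w[i]}\cdot\frac{f_k(\omega,y_i(\omega))}{\mathbf w[k]+\gamma}.$$

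Once the scores and weights are evaluated, this takes $O(K\log K)$ operations. The denominator $\mathbf w[k]+\gamma$ is that of implicit exploration (Kocák et al., 2014), whose average bias under bandit feedback can be of order $\min\{1,K\gamma\}$. Here the neighbors supply the missing mass, and the bias is bounded independently of $K$.

**Fact 2.** *Fix the opponents' bids and take expectations over $i$ and $\omega$. Then:*

*(a) $0\le\tilde{\mathbf l}[k]\le1/(\mathbf w[k]+\gamma)$;*

*(b) $\mathbb E\,\tilde{\mathbf l}[k]\le\mathbf l[k]$, and $\mathbb E\big[\tilde{\mathbf l}[k]^2\big]\le1/(\mathbf w[k]+\gamma)$;*

*(c) $\sum_k\mathbf w[k]\big(\mathbf l[k]-\mathbb E\,\tilde{\mathbf l}[k]\big)\le4\gamma$.*

**Proof.** Part (a) is immediate. Fix $\omega$ and drop it from the notation. Define $y(v)=y_i$ for $v\in I_i$. By Fact 1, $y(v)=\mathbf 1\{v<\theta\}$ for some endpoint $\theta$ of the tiling. Averaging over $i$ gives
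$$\mathbb E\big[\tilde{\mathbf l}[k]\mid\omega\big]=\frac1{|W_k|}\int_{W_k\cap[0,1)}f_k(y(v))\,dv. \tag{3}$$
By the choice of side in step 3, $g_ky(v)\ge g_ky_k$ on $W_k\cap[0,1)$. So (3) is at most $f_k(y_k)$. Integrating over $\omega$ gives the first claim in (b). The second then follows from (a).

For (c), let $[v_-,v_+)$ be whichever of $[0,\theta)$ and $[\theta,1)$ contains $I_k$. On this interval the integrand in (3) equals $f_k(y_k)$. Hence (3) falls short of $f_k(y_k)$ by at most $|W_k\setminus[v_-,v_+)|/|W_k|$. If $g_k\ge0$, this shortfall multiplied by $\mathbf w[k]$ is at most
$$\frac{\mathbf w[k]\,(v_-+\gamma-\alpha_k)_+}{\mathbf w[k]+\gamma}\le\min\{\mathbf w[k],(v_-+\gamma-\alpha_k)_+\}=|I_k\cap[v_-,v_-+\gamma)|.$$
If $g_k<0$, it is likewise at most $|I_k\cap[v_+-\gamma,v_+)|$. Only four intervals of length $\gamma$ occur here, and the $I_k$ are disjoint. The sum over $k$ is therefore at most $4\gamma$. ∎

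We feed these estimates to one of two standard updates. Write $\tilde{\mathbf L}_t=\sum_{s<t}\tilde{\mathbf l}_s$. The multiplicative weight update, which Karaca et al. (2020) also use, is $\mathbf w_t[k]\propto\exp(-\eta\tilde{\mathbf L}_t[k])$. The Tsallis update with exponent $\kappa\in[1/2,1)$ minimizes over probability vectors:
$$\mathbf w_t=\arg\min_{\mathbf w}\Big\{\eta\langle\tilde{\mathbf L}_t,\mathbf w\rangle-\frac1{1-\kappa}\sum_k\mathbf w[k]^\kappa\Big\}.$$

**Theorem 2.** *For every menu of size $K$ in the market of Section 2.1, Algorithm 1 gives the following guarantees, with parameters that depend only on $K$ and $T$.*

*(i) With the Tsallis update, $\mathbb E[R(T)]\le38\,\rho(K,T)$ against oblivious opponents.*

*(ii) With the multiplicative weight update, $\mathbb E[R(T)]\le30\,T^{2/3}(\log K)^{1/3}$ against adaptive opponents.*

The proof is in Appendix B. Together with Theorem 1, it determines the minimax regret.

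**Corollary 1.** *For all $K\ge2$ and $T\ge1$, we have $c_0\,\rho(K,T)\le R^*(K,T)\le38\,\rho(K,T)$.*

If $K\ge\sqrt T$, then $\log K\le\log(e+K^3/T)$. In this range, part (ii) and the trivial bound $2T$ show that $\rho(K,T)$ is also the optimal order against adaptive opponents. This includes the case where all participants learn.

On large menus, the gap to extended Exp3 comes from the algorithm itself and cannot be closed by a sharper analysis.

**Proposition 2.** *Let $K=4T+1$. Fix any learning rate and any continuous map from utilities to losses. For sufficiently small $a$, extended Exp3 has $\mathbb E[R(T)]\ge T/2000$ in the market of Section 3.1 against some i.i.d. opponents.*

The proof is at the end of Appendix A.

**Remark 1.** In the separated monotone problem of Zuo (2026), $K$ experts recommend points of an ordered set. The loss is $\ell^\uparrow+\ell^\downarrow$, where the two parts are nondecreasing and nonincreasing with values in $[0,1/2]$. With one observation per round, both parts are seen at the point played. The minimax regret of this problem against an oblivious adversary is also $\Theta(\rho(K,T))$.

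For the upper bound, write
$$\ell^\uparrow+\ell^\downarrow=\tfrac12-\int_0^{1/2}\mathbf 1\{\ell^\uparrow\le s\}\,ds+\int_0^{1/2}\mathbf 1\{\ell^\downarrow>s\}\,ds.$$
Both indicators are nonincreasing along the order. This identity replaces Fact 1, with the ranks of the current recommendations as scores.

For the lower bound, let expert $j$ always recommend the point $j$ of $\{0,\dots,K+1\}$. Run Appendix A with $N=K$ and
$$\ell^\uparrow(j)=\tfrac12\mathbf 1\{\text{cheap},\,j>\tau\},\qquad \ell^\downarrow(j)=\tfrac12\mathbf 1\{\text{expensive},\,j\le\tau\}.$$
This feedback is a function of the allocation, and the best expert has advantage $\varepsilon/2$. This covers $K>3000$, and Zuo's bound covers smaller $K$.

### 3.3 Auctions with Two Goods

The general framework of Karaca et al. (2020) allows several types of goods. Consider problem (1) with $x_\ell,Q\in\mathbb R_+^2$ and a componentwise constraint. Bids are strongly convex and increasing on rectangles. The learner is paid $\langle\lambda,x\rangle$ and observes both vectors $\lambda$ and $x$.

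**Theorem 3.** *For all $K\ge3$ and $T\ge1$, there is a two-good market with a menu of $K$ separable quadratic bids on which every algorithm has*
$$\mathbb E[R(T)]=\Omega\big(\min\{T,\sqrt{KT}\}\big)$$
*against some single i.i.d. opponent. All prices and allocations lie in $[0,1]^2$, the price vector is unique, and no bid of the learner is rejected.*

Bandit algorithms attain this order, so the improvement in Theorem 2 does not extend to arbitrary menus for two goods. In the construction, the allocation of the first good identifies the learner's bid. The opponent's bid couples the two goods, and thereby sets the allocation of the second good separately for every bid in the menu. As in Theorem 1, the curvatures are small and depend on $K$ and $T$. The proof is in Appendix C.

## 4. Conclusion

We have determined, up to constants, the minimax regret over menus of strongly convex bids in the single-good marginal-price auction with oblivious opponents. In the worst case, accepted bids do not improve the bandit rate until the menu has about $T^{1/3}$ entries. Beyond that size they make the dependence on the menu logarithmic. With two goods, no worst-case improvement is possible.

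We have not optimized the constants or tested the algorithm numerically. The logarithmic factor in Theorem 1 and the example of Theorem 3 rely on bids of small curvature. We leave open the exact rates for large menus whose curvatures lie between fixed constants.

## Appendix A. Proofs of Theorem 1 and Proposition 2

Describe the law of the opponents' bids by
$$F(j)=\mathbb P(\text{cheap},\ \tau<j),\qquad G(j)=\mathbb P(\text{expensive},\ \tau<j),\qquad j=1,\dots,N.$$
Let a round be expensive with probability $1/16$. Any nondecreasing $F$ and $G$ with values in $[1/64,3/64]$ can then be realized. We use two properties of these laws.

*Utilities.* The mean utility of flat bid $j$ is a constant, plus $\frac5{128}(G(j)-F(j))$, plus an error in $[0,2Ka]$. It is at least $7/128$. The mean utility of the true cost is $6/128$.

*Feedback.* The feedback law of the true cost does not depend on $F$ and $G$. Flat bid $j$ has four possible outcomes, with probabilities
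$$F(j),\quad\tfrac{15}{16}-F(j),\quad G(j),\quad\tfrac1{16}-G(j).$$
Each is at least $1/64$. If two laws have values of $F(j)$ within $\varepsilon$ of each other, and likewise for $G(j)$, then their feedback distributions at $j$ satisfy
$$\mathrm{KL}\le\chi^2\le256\,\varepsilon^2. \tag{A.1}$$

**Lemma 1.** *Let $m\ge1$ and $n\ge3000$ be integers with $mn\le N$. For sufficiently small $a$, every algorithm has*
$$\mathbb E[R(T)]\ge2^{-15}\min\{T/m,\ \sqrt{mT\log n}\}$$
*under one of these laws.*

**Proof.** Set $\varepsilon=2^{-7}\min\{1/m,\sqrt{m\log n/T}\}$ and take $a\le\varepsilon/(2048K)$. We bound the regret averaged over a random law, so we may assume that the algorithm is deterministic.

Let $B_i=\{(i-1)n+1,\dots,in\}$ for $i=1,\dots,m$. Before the first round, draw $J_i$ uniformly from $B_i$, independently for each $i$. Put
$$F(j)=\tfrac1{64}+\varepsilon\,\#\{i:J_i<j\}.$$
We define three kinds of joint distributions of $J=(J_1,\dots,J_m)$ and the transcript of play.

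- Under $\mathbb P_0$, we take $G=F$.
- Under $\mathbb P_i$, we take $G(j)=F(j)+\varepsilon\mathbf 1\{j=J_i\}$.
- The distribution $\overline{\mathbb P}_i$ is defined like $\mathbb P_0$, but with $J_i$ replaced by the constant $in$ in the formula for $F$.

In all cases $F$ and $G$ are nondecreasing with values in $[1/64,3/64]$. For $G$ under $\mathbb P_i$, note that the $i$-th jump merely occurs one position earlier.

Let $T_i$ be the number of plays in $B_i$, and let $V_i$ be the number of plays of $J_i$. Set $h=4T/(m\log n)$. Since $\log n\ge8$, we have $h\le T/2$.

*Step 1: locating $J_i$ is hard under $\mathbb P_0$.* Let $E_i=\{V_i>h,\ T_i\le4T/m\}$. If $T_i\le4T/m$, at most $\log n$ actions of $B_i$ are played more than $h$ times. Under $\overline{\mathbb P}_i$, the transcript is independent of $J_i$. Hence
$$\overline{\mathbb P}_i(E_i)\le\frac{\log n}{n}\le n^{-1/2}.$$
Given $J$, the feedback laws under $\mathbb P_0$ and $\overline{\mathbb P}_i$ agree outside $B_i$. Data processing, the chain rule and (A.1) give
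$$\tfrac12\mathbb P_0(E_i)\log n-\log2\le\mathrm{KL}(\mathbb P_0\,\|\,\overline{\mathbb P}_i)\le256\,\varepsilon^2\,\mathbb E_0[T_i].$$
We average over $i$, using $\sum_iT_i\le T$ and $256\varepsilon^2T/m\le(\log n)/64$:
$$\frac1m\sum_i\mathbb P_0(E_i)\le\frac1{32}+\frac{2\log2}{\log n}\le\frac14.$$
At most $m/4$ blocks can have $T_i>4T/m$. Therefore $\frac1m\sum_i\mathbb P_0(V_i>h)\le\frac12$.

*Step 2: passing from $\mathbb P_0$ to $\mathbb P_i$.* Stop the interaction when the algorithm selects $J_i$ for the $(\lfloor h\rfloor+1)$-th time, before it receives the feedback. If this never happens, stop after round $T$. The event $\{V_i>h\}$ is determined by $J$ and the stopped transcript.

Given $J$, the feedback laws under $\mathbb P_0$ and $\mathbb P_i$ differ only at $J_i$, and the stopped transcript contains at most $h$ observations of this action. The divergence between the two stopped distributions is thus at most $256\varepsilon^2h\le1/16$. By Pinsker's inequality,
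$$\frac1m\sum_i\mathbb P_i(V_i>h)\le\frac12+\sqrt{\frac1{32}}\le\frac34.$$
Since $h\le T/2$, it follows that $\frac1m\sum_i\mathbb E_i[T-V_i]\ge T/8$.

*Step 3: regret.* Under $\mathbb P_i$ and given $J$, the mean utility of $J_i$ exceeds that of every other action by at least $5\varepsilon/128-2Ka$. The expected regret, averaged over $i$ and $J$, is therefore at least
$$\frac{5\varepsilon}{128}\cdot\frac T8-2KaT\ge\frac{\varepsilon T}{256}.$$
Some fixed pair $(i,J)$ attains at least this average, and it defines i.i.d. opponents. ∎

**Proof of Theorem 1.** Suppose first that $K>3000$. Put $\Lambda=\log(e+K^3/T)$ and $z=(T/\Lambda)^{1/3}$. Apply Lemma 1 with
$$m=\min\{\lfloor N/3000\rfloor,\lceil z\rceil\},\qquad n=\lfloor N/m\rfloor\ge3000.$$
The first term in the lemma satisfies $T/m\ge\frac12\min\{T,T/z\}\ge\rho(K,T)/2$. For the second term there are two cases.

- If $m=\lfloor N/3000\rfloor$, then $m\ge K/12000$, and so $\sqrt{mT\log n}\ge\sqrt{KT/1500}$.
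- Otherwise $z\le m\le2T^{1/3}$, and hence $n\ge K/(8T^{1/3})$. This gives $e+K^3/T\le e+512n^3\le n^4$, that is, $\log n\ge\Lambda/4$. Thus $\sqrt{mT\log n}\ge\frac12T^{2/3}\Lambda^{1/3}$.

In both cases the lemma gives $\Omega(\rho(K,T))$.

Now let $2\le K\le3000$. It suffices to prove a bound of order $\sqrt T$. Let a round be expensive with probability $1/4$. Take $\tau=N$ in cheap rounds and $\tau=0$ in expensive rounds. Every flat bid then earns $12/128$ in every round, up to an error in $[0,2Ka]$, and the true cost earns $12/128$ on average. So any algorithm earns at most $12T/128+2KaT$ in expectation.

Let $Z$ be the number of expensive rounds minus $T/4$. The true cost earns $12T/128+Z/4$ in total, so the best action in hindsight earns at least $12T/128+Z_+/4$. The binomial moments satisfy $\mathbb EZ^2=3T/16$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality,
$$2\,\mathbb EZ_+=\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt T}4.$$
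Thus $\mathbb E[R(T)]\ge\sqrt T/32-2KaT$, which is at least $\sqrt T/64$ for small $a$. ∎

**Proof of Proposition 2.** No bid is rejected, so extended Exp3 coincides with Exp3 and uses only the realized utilities. Take the distribution $\mathbb P_1$ above with $m=1$, $n=N=4T$ and $\varepsilon=1/32$.

First run Exp3 on the limits of the utilities as $a\to0$. Flat bid $j$ then earns $12/128$ with probability $15/16+\varepsilon\mathbf 1\{j=J_1\}$, and $7/128$ otherwise. Until $J_1$ is first played, the run can be coupled with one that does not depend on $J_1$. So $J_1$ is played at all with probability at most $T/N=1/4$. The expected regret is therefore at least $\frac34\cdot\frac{5\varepsilon}{128}T>T/1100$.

There are finitely many sequences of actions and opposing choices, and the probabilities used by Exp3 are continuous in the observed utilities. The expected regret thus converges to that of the limiting run as $a\to0$. For small $a$ it exceeds $T/2000$ on average over $J_1$, and hence for some fixed $J_1$. ∎

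## Appendix B. Proof of Theorem 2

We use two standard bounds. The first is Lemma 1 of Karaca et al. (2020). For the second, see Abernethy et al. (2015) or Eldowa et al. (2023).

**Lemma 2.** *For any nonnegative vectors $\tilde{\mathbf l}_t$, the quantity $\sum_t\langle\mathbf w_t,\tilde{\mathbf l}_t\rangle-\min_k\sum_t\tilde{\mathbf l}_t[k]$ is at most*
$$\frac{\log K}\eta+\frac\eta2\sum_{t,k}\mathbf w_t[k]\,\tilde{\mathbf l}_t[k]^2$$
*under the multiplicative weight update, and at most*
$$\frac{K^{1-\kappa}}{\eta(1-\kappa)}+\frac\eta{2\kappa}\sum_{t,k}\mathbf w_t[k]^{2-\kappa}\,\tilde{\mathbf l}_t[k]^2$$
*under the Tsallis update.*

**Proof of Theorem 2(i).** Condition on the opponents' sequence, so that the best action is fixed. By Fact 2(b), the estimates do not overstate its loss in expectation. By Fact 2(c), they understate the learner's expected loss by at most $4\gamma$ per round. Lemma 2 and $2\kappa\ge1$ then give
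$$\tfrac14\mathbb E[R(T)]\le4\gamma T+\frac{K^{1-\kappa}}{\eta(1-\kappa)}+\eta\,\mathbb E\sum_{t,k}\frac{\mathbf w_t[k]^{2-\kappa}}{\mathbf w_t[k]+\gamma}. \tag{B.1}$$

Take first $\gamma=0$, $\kappa=1/2$ and $\eta=\sqrt{2/T}$. The sum over $k$ is at most $\sqrt K$, so $\mathbb E[R(T)]\le8\sqrt{2KT}$.

Next we tune the exponent in the manner of Kale (2014) and Eldowa et al. (2023). Let
$$L=2\log(e+K^3/T)\ge2,\qquad\kappa=1-\frac1L,\qquad\gamma=\Big(\frac LT\Big)^{1/3},\qquad\eta=\sqrt{\frac{LK^{1-\kappa}\gamma^\kappa}{T}}.$$
Since $w+\gamma\ge w^{1-\kappa}\gamma^\kappa$, the sum over $k$ in (B.1) is at most $\gamma^{-\kappa}$. Moreover, $K\gamma=(LK^3/T)^{1/3}\le e^L$. Therefore
$$\tfrac14\mathbb E[R(T)]\le4\gamma T+2\sqrt{L(K\gamma)^{1/L}T/\gamma}\le(4+2\sqrt e)\gamma T.$$
This gives $\mathbb E[R(T)]\le38\,T^{2/3}\log^{1/3}(e+K^3/T)$.

Choose whichever of the two parameter settings has the smaller bound. Together with $R(T)\le2T$, this proves the claim. ∎

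**Proof of Theorem 2(ii).** Let $\gamma=(\log K/T)^{1/3}$ and $\eta=\gamma^2$. We may assume $\gamma\le1$, since otherwise the claim follows from $R(T)\le2T$. Let $\mathbb E_t$ denote expectation given the past and the opponents' bids in round $t$. Lemma 2 and Fact 2 yield
$$\tfrac14\mathbb E[R(T)]\le4\gamma T+\frac{\log K}\eta+\frac{\eta T}{2\gamma}+\mathbb E\max_k\sum_t\xi_t[k],$$
where $\xi_t[k]=\tilde{\mathbf l}_t[k]-\mathbb E_t\tilde{\mathbf l}_t[k]$.

By Fact 2, $\eta\xi_t[k]\le\eta/\gamma\le1$ and $\mathbb E_t\big[\xi_t[k]^2\big]\le1/\gamma$. The inequality $e^v\le1+v+v^2$, valid for $v\le1$, gives $\mathbb E_te^{\eta\xi_t[k]}\le e^{\eta^2/\gamma}$. By Jensen's inequality,
$$\mathbb E\max_k\sum_t\xi_t[k]\le\frac1\eta\log\sum_k\mathbb E\,e^{\eta\sum_t\xi_t[k]}\le\frac{\log K}\eta+\frac{\eta T}\gamma.$$
Both $\log K/\eta$ and $\eta T/\gamma$ equal $\gamma T$. Adding the terms gives $\frac14\mathbb E[R(T)]\le7.5\,\gamma T$. ∎

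## Appendix C. Proofs of Proposition 1 and Theorem 3

Both proofs end with the following argument of Auer et al. (2002). Throughout, $N=K-1\ge2$.

**Lemma 3.** *Let $\mathbb P_0,\dots,\mathbb P_N$ be i.i.d. environments. Suppose that the feedback laws of $\mathbb P_0$ and $\mathbb P_i$ differ only at action $i$, and that at this action $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le N/(8T)$ per observation. Then for every algorithm there is an $i\ge1$ such that, under $\mathbb P_i$, actions other than $i$ are played at least $T/4$ times in expectation.*

**Proof.** Let $V_i$ be the number of plays of $i$. The chain rule and Pinsker's inequality give $\mathbb E_iV_i\le\mathbb E_0V_i+T\sqrt{N\mathbb E_0V_i/(16T)}$. By concavity and $\sum_iV_i\le T$, the average over $i$ is at most $T/N+T/4\le3T/4$. ∎

**Proof of Proposition 1.** We embed a Lipschitz bandit instance in the spirit of Kleinberg (2004). Let $Q=1/2$ and $b^j(x)=x^2/2+d_jx$ on $[0,1]$, where $d_0=0$ and $d_j=\frac18+\frac j{8N}$ for $j=1,\dots,N$. Put
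$$\mu(d)=\sqrt{d^2+1/16}-d,\qquad\theta=\tfrac18\sqrt{N/T}\le\tfrac1{8N}.$$
In each round, draw $U$ uniformly from $[0,1]$. In environment $i\ge1$, set
$$X_j=\mu(d_j)+\tfrac18\big(U-\tfrac12+\theta\,U(1-U)\mathbf 1\{j=i\}\big),\qquad j=0,\dots,N.$$
In environment $0$, omit the term containing $\theta$. In all cases $X_j\in(0,1/2)$ and $X_0\ge3/16$.

We construct an opposing bid under which action $j$ receives $X_j$. The function $\mu$ is convex, so its secant slopes between consecutive $d_j$ lie between $8(\mu(1/8)-\mu(0))>-0.765$ and $\mu'(1/4)<-0.29$. The term containing $\theta$ changes such a slope by at most $8N\theta/32\le1/32$. Hence
$$\frac{X_{j+1}-X_j}{d_{j+1}-d_j}\in\Big[-\frac45,-\frac14\Big].$$
It follows that the polygon through the points $(Q-X_j,\ X_j+d_j)$ has slopes in $[1/4,3]$. Extend it to $[0,1/2]$ with slope $1/4$. Its value at $0$ is $X_0-(1/2-X_0)/4>0$. Let the opponent bid the integral of this function. The two marginal bids agree when the learner supplies $X_j$, so action $j$ receives $X_j$ at the price $X_j+d_j<1$.

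The utility of action $j$ is $X_j^2/2+d_jX_j$. Since $\mu(d)^2/2+d\mu(d)=1/32$ for every $d$, all unperturbed actions have the same mean utility. For action $i$, the perturbation is nonnegative with mean $\theta/48$, and the utility has derivative at least $1/8$ in $X_i$. Its advantage is therefore at least $\theta/384$.

Let $\varphi(v)=v+\theta v(1-v)$, an increasing bijection of $[0,1]$. The divergence of the uniform law from the law of $\varphi(U)$ is at most
$$\chi^2=\mathbb E(\varphi'(U)-1)^2=\theta^2/3\le N/(8T).$$
Lemma 3 gives regret at least $\theta T/1536=\Omega(\sqrt{KT})$. ∎

**Proof of Theorem 3.** Fix $0<\delta\le1/8$, and let $a=\delta^2/N^2$, $s_j=\delta j/N$ and $Q=(\delta,1/4)$. The menu, on $[0,1]^2$, consists of $c(x)=\|x\|^2/2$ and
$$b^j(x)=\tfrac a2\|x\|^2+(\tfrac12-s_j)x_1+\tfrac12x_2,\qquad j=1,\dots,N.$$
For any $Y\in\{1/8,1/4\}^N$, put $z_j=(s_j,Y_j)$ and
$$H(x)=\tfrac a2\|x\|^2-\tfrac12(x_1+x_2)+\max_{1\le i\le N}\big\{s_ix_1-\tfrac12s_i^2-2a\langle z_i,x\rangle\big\}.$$
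The opponent bids $B(v)=H(Q-v)-H(Q)$ on $[0,\delta]\times[0,1/4]$. This bid is $a$-strongly convex and vanishes at $0$. The partial derivatives of each of its pieces are at least $1/2-\delta-a>1/4$, so it is increasing.

Consider the maximum at $x=z_j$. Without the terms $2a\langle z_i,z_j\rangle$, piece $j$ exceeds every other piece $i$ by $(s_i-s_j)^2/2\ge a/2$. The omitted terms lie in $[0,a/4]$. So piece $j$ is the unique maximizer near $z_j$, and
$$\nabla B(Q-z_j)=-\nabla H(z_j)=(\tfrac12-s_j,\ \tfrac12)+az_j=\nabla b^j(z_j).$$
By the optimality conditions, action $j$ receives $z_j$ at the price $\nabla b^j(z_j)$. The true cost receives all of $Q$ at the price $\nabla c(Q)=Q$, because the opponent's marginal bids exceed $1/4$. In each case the price is unique, since the learner's allocation is interior.

Thus the feedback of action $j$ is a function of $Y_j$ alone, and the feedback of the true cost is constant. Action $j$ earns $Y_j(1-Y_j)/2\in\{7/128,12/128\}$, plus an error in $[0,\delta]$. The true cost earns $\|Q\|^2/2\le5/128$.

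Draw the $Y_j$ independently and uniformly in each round. In environment $i\ge1$, raise the probability of $Y_i=1/4$ to $1/2+\varepsilon$, where $\varepsilon=\frac18\min\{1,\sqrt{N/T}\}$. The divergence at action $i$ is at most $8\varepsilon^2\le N/(8T)$. By Lemma 3, in some environment
$$\mathbb E[R(T)]\ge\frac{5\varepsilon}{128}\cdot\frac T4-\delta T.$$
Choosing $\delta=\varepsilon/512$ gives $\mathbb E[R(T)]\ge\varepsilon T/128=\Omega(\min\{T,\sqrt{KT}\})$. ∎
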